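# Undecidable Termination and Scenario Complexity in Two-stage Robust Optimization with Mixed Integer Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Column-and-constraint generation (C&CG), in the nested form of Zhao and Zeng, is the standard exact method for two-stage robust optimization with a mixed integer recourse problem. We study what this method, and any method that builds lower bounds from finitely many scenarios, can achieve when both the first-stage decision and the uncertainty may be continuous.

We prove that, in exact arithmetic and with zero tolerance, it is undecidable whether C&CG terminates. This holds for a fixed monotone recourse problem with one binary variable, under every tie-breaking rule, even though a single scenario is exact. With two binary variables and a discontinuous recourse cost, termination is undecidable for every tolerance in $[0,1]$, and the lower bounds can converge to a wrong value.

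We then consider bounded rational instances with extended relatively complete recourse. For these we give a decidable necessary and sufficient condition for a finite scenario set to be exact. We show that the number of scenarios needed for accuracy $\epsilon$ is $\epsilon^{-\alpha}$ up to logarithmic factors, where $\alpha$ is a computable rational number, and that every nonnegative rational occurs. Finally, we give a variant of C&CG whose lower bounds attain this rate on every such instance, up to logarithmic factors and instance-dependent constants.

**Key words:** two-stage robust optimization, mixed integer recourse, column-and-constraint generation, finite convergence, undecidability

## 1 Introduction

In two-stage robust optimization (RO), a first-stage decision is fixed, an adversary selects a scenario, and a recourse decision is then made (Ben-Tal et al. 2004). The column-and-constraint generation (C&CG) algorithm alternates between a master problem over finitely many scenarios and a subproblem that finds a worst scenario for the master solution. It is finite when the recourse problem is a linear program (LP) with relatively complete recourse (Zeng and Zhao 2013). Zhao and Zeng (2012) extended it to mixed integer programming (MIP) recourse by solving the subproblem with a second, inner C&CG procedure.

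The nested algorithm is finite if the first-stage set or the uncertainty set is finite; see Subramanyam (2022) for binary uncertainty. For polyhedral uncertainty, Zhao and Zeng prove finiteness when the recourse cost is quasiconvex in the scenario, so that extreme points suffice. Their Corollary 2 lists monotonicity as sufficient for quasiconvexity, but this implication fails with two or more uncertain parameters. The finiteness guarantee is also quoted without the hypothesis (e.g., Chen et al. 2026, Corollary 1). This leaves three questions. On which instances does the algorithm stop? On which instances is a finite set of scenarios enough? How many scenarios are needed otherwise?

The outer algorithm is the method of Blankenship and Falk (1976) for semi-infinite programs, which converges asymptotically for continuous functions on compact sets. Still (2001) gives rates in terms of the mesh size of a discretization. Turan et al. (2023) select points other than worst cases to improve the lower bound. Zeng and Wang (2022) change the master problem by letting scenarios move with the first-stage decision. Poss et al. (2026) classify the complexity of robust problems and find undecidable classes with unbounded variables and decision-dependent uncertainty. Our problems, in contrast, are bounded and solvable: the undecidable object is the behavior of the algorithm. To our knowledge, none of the three questions has been answered before.

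Our results are as follows. The positive ones concern bounded instances with rational data.

(i) In exact arithmetic, termination of C&CG is undecidable (Theorem 2). For zero tolerance, one binary recourse variable suffices, and the recourse problem is monotone and has the extended relatively complete recourse property assumed by Zhao and Zeng. Without that property, two binary variables suffice for every tolerance in $[0,1]$.

(ii) Under extended relatively complete recourse, a finite exact scenario set exists if and only if a decidable first-order condition holds (Theorem 1). The number of scenarios needed for accuracy $\epsilon$ is $\epsilon^{-\alpha}$ up to logarithmic factors, with $\alpha$ rational and computable (Theorem 3).

(iii) Replacing worst scenarios by *centered* ones makes the lower bounds converge to the optimal value without that property. With it, they attain the exponent $\alpha$ of every instance (Theorem 4).

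Several ideas are borrowed. The simulation of machines by piecewise affine maps follows Koiran et al. (1994) and Siegelmann and Sontag (1995). Hardness results for the path of an algorithm are known for the simplex method (Fearnley and Savani 2015, Disser and Skutella 2019). Grouping points by geometric ranges of their slacks goes back to Hayes and Larman (1983).

Section 2 characterizes finite exactness. Section 3 proves undecidability. Section 4 treats convergence rates and the centered algorithm, and Section 5 concludes.

## 2 Finite Scenario Sets for Two-stage RO with MIP Recourse

We consider

$$V=\min_{y\in\mathbb Y}\; cy+\sup_{u\in\mathbb U}Q(y,u),\tag{1}$$

$$Q(y,u)=\min\{dx+gz:\ Ex+Gz\ge f-Ru-Dy,\ x\ge0,\ z\in\Phi\},\tag{2}$$

with $Q=+\infty$ when (2) is infeasible. Write $F(y,u)=cy+Q(y,u)$ and $\bar F(y)=\sup_{u\in\mathbb U}F(y,u)$. Norms are maximum norms, and $(t)_+=\max\{t,0\}$. We use two assumptions.

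**(A)** The data are rational. The sets $\mathbb Y\subset\mathbb R^m$, $m\ge1$, and $\mathbb U$ are nonempty bounded mixed integer sets, and $\Phi$ is a nonempty finite set of integer vectors. The set $\Pi=\{\pi\ge0:E^t\pi\le d^t\}$ is nonempty, and $V<\infty$.

**(B)** *Extended relatively complete recourse:* the LP in $x$ in (2) is feasible for all $y\in\mathbb Y$, $u\in\mathbb U$ and $z\in\Phi$.

Fixing the integer coordinates splits $\mathbb Y$ and $\mathbb U$ into finitely many polytopes $\mathbb Y^a$ and $\mathbb U^b$. Under (A), $Q$ is lower semicontinuous and bounded below on $\mathbb Y\times\mathbb U$, so the minimum in (1) is attained. By Fourier–Motzkin elimination, $V$ is rational and computable.

For a nonempty finite set $S\subseteq\mathbb U$, the master problem is

$$\mathbf{MP}(S):\qquad V(S)=\min\{cy+\eta:\ y\in\mathbb Y,\ \eta\ge Q(y,u)\ \ \forall u\in S\}.\tag{3}$$

It is a MIP with one copy of the recourse variables for each scenario. We call $S$ *$\epsilon$-sufficient* if $V(S)\ge V-\epsilon$, and *exact* if $V(S)=V$. Let $N(\epsilon)$ be the least size of an $\epsilon$-sufficient set, or $\infty$ if there is none. Any method whose lower bound is (3) needs $N(\epsilon)$ scenarios to reach accuracy $\epsilon$.

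Our examples use functions built from rational affine functions by maxima and minima. Each is a recourse cost satisfying (B). Indeed, write it as $\min_j\max_i\ell_{ij}$ and minimize a free variable $x$ subject to $x\ge\ell_{ij}-K(1-z_j)$ and $\sum_jz_j=1$, with $z$ binary and $K$ large.

**Example 1.** Let $\mathbb Y=[0,1]$, $c=1/2$, $\mathbb U=\{u\in\mathbb R^2_+:u_1+u_2\le1\}$ and $Q=\min\{u_1-y,\ u_2+y-1\}$. The recourse cost is nondecreasing in $u$. It is at most $0$, with equality only at $u=(y,1-y)$. Hence $V=0$, attained only at $y=0$. The three extreme points of $\mathbb U$ give the lower bound $-1/4$.

Under (A) and (B), LP duality gives

$$F(y,u)=\min_{z\in\Phi}\ \max_{\pi\in\operatorname{ext}\Pi}\ \big[cy+gz+\pi^t(f-Ru-Dy-Gz)\big].\tag{4}$$

We use (4) to extend $F$ to all $(y,u)$, as a piecewise affine function with Lipschitz constant $\Lambda$. A fine net of $\mathbb U$ then shows that $N(\epsilon)<\infty$ for $\epsilon>0$.

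Let $\Sigma$ be the finite set of tuples $\sigma=(a,b,(\pi_z)_{z\in\Phi})$ with $\pi_z\in\operatorname{ext}\Pi$. Define the polytope

$$P_\sigma=\big\{(y,u,\epsilon)\in\mathbb Y^a\times\mathbb U^b\times[0,1]:\ cy+gz+\pi_z^t(f-Ru-Dy-Gz)\ge V-\epsilon\ \ \forall z\in\Phi\big\}$$

and its *slices* $P_\sigma(u,\epsilon)=\{y:(y,u,\epsilon)\in P_\sigma\}$. For $y\in\mathbb Y$, $u\in\mathbb U$ and $\epsilon\in[0,1]$, (4) gives

$$F(y,u)\ge V-\epsilon\iff y\in P_\sigma(u,\epsilon)\text{ for some }\sigma\in\Sigma.\tag{5}$$

Thus $S$ is $\epsilon$-sufficient exactly when the slices of its scenarios cover $\mathbb Y$.

The following condition takes the place of quasiconvexity. It has the form of the optimality condition of Danskin (1967).

**(C)** For every $a$, every optimal $y\in\mathbb Y^a$ and every $y'\in\mathbb Y^a$, there is a worst scenario $u$ for $y$ such that $F(\cdot,u)$ has a nonnegative one-sided derivative at $y$ in the direction $y'-y$.

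**Theorem 1.** *Assume (A) and (B). If (C) holds, then $N(0)<\infty$. If (C) fails, then $N(\epsilon)=\Omega(\log(1/\epsilon))$, and hence $N(0)=\infty$. Condition (C) is decidable. When it holds, an exact set of rational scenarios of minimum size can be computed.*

*Proof.* For $y,y'\in\mathbb Y^a$, put $y(t)=y+t(y'-y)$. Since $F$ is piecewise affine, the requirement of (C) for this pair reads

$$\exists u\in\mathbb U\ \ \exists\delta\in(0,1]\ \ \forall t\in[0,\delta]:\quad F(y(t),u)\ge V.\tag{6}$$

If $y$ is not optimal, (6) holds by continuity. So (C) says that (6) holds for all pairs.

Suppose (C) holds, and fix $y\in\mathbb Y^a$. The constraint matrix of $P_\sigma(u,0)$ does not depend on $u$. The tangent cone at $y$ of a slice containing $y$ therefore depends only on $\sigma$ and on which constraints are tight. Choose one representative slice for each of the finitely many cones that occur.

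For $y'\in\mathbb Y^a$, (5) and (6) show that one slice contains $y(t)$ for a sequence $t\downarrow0$. That slice is closed and convex, so it contains $y$, and its tangent cone contains $y'-y$. Each representative coincides near $y$ with its translated tangent cone. Hence the representatives cover a neighborhood of $y$ in $\mathbb Y^a$. By compactness, finitely many slices cover $\mathbb Y$.

Now suppose (6) fails for $y,y'$. Consider the polytopes

$$J_\sigma=\{(s,t,u,\epsilon):\ 0\le s\le t\le1,\ \ y(s),y(t)\in P_\sigma(u,\epsilon)\}.$$

A point of $J_\sigma$ with $s=\epsilon=0$ has $t=0$, since otherwise convexity gives (6). So there is $C\ge1$ such that $t\le C(s+\epsilon)$ at all vertices of all $J_\sigma$, and hence at all their points.

A slice at level $\epsilon$ thus meets the segment in a parameter interval $[s,t]$ with $t+\epsilon\le(C+1)(s+\epsilon)$. In the coordinate $\log(t+\epsilon)$, this interval has length at most $\log(C+1)$, while $[0,1]$ has length greater than $\log(1/\epsilon)$. Therefore $|\Sigma|\,N(\epsilon)\log(C+1)\ge\log(1/\epsilon)$.

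Finally, (6) for all pairs is a first-order sentence over the reals, so it is decidable (Basu et al. 2006). For each $k$, Fourier–Motzkin elimination describes the exact $k$-tuples of scenarios by a Boolean combination of rational linear inequalities. We test $k=1,2,\dots$ and take a rational point of the first nonempty set. □

In Example 1, the only worst scenario for $y=0$ is $(0,1)$, and $F(y,(0,1))=-y/2$. So (C) fails, and no finite scenario set is exact.

## 3 Termination of the Column-and-Constraint Generation Algorithm

One might expect C&CG to stop whenever (C) holds. We show that even among instances with $N(0)=1$, no computable test identifies those on which it stops.

### 3.1 The Algorithm and the Undecidability Theorem

We state the outer procedure of Zhao and Zeng (2012) with an initial scenario $u^0$. The subproblem may be solved by any exact method, including their inner procedure where it applies. All arithmetic is exact.

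**Algorithm 1: Column-and-Constraint Generation**

1. Set $S=\{u^0\}$, $UB=+\infty$ and $k=1$.
2. Solve $\mathbf{MP}(S)$ to obtain $(y^k,\eta^k)$. Set $LB=cy^k+\eta^k$.
3. Compute $\bar F(y^k)$ and set $UB=\min\{UB,\bar F(y^k)\}$. If $UB-LB\le\epsilon$, return the best solution found and stop.
4. Add a maximizer $u^k$ of $Q(y^k,\cdot)$ over $\mathbb U$ to $S$. Increase $k$ by one and go to Step 2.

Testing the gap after Step 2 as well does not change the number of iterations.

**Theorem 2.** *There are a dimension $m$, a cost vector $c$, a budget set $\mathbb U=\{u\ge0:\sum_iu_i\le1\}$, and a computable sequence of rational boxes $\mathbb Y_n\subset\mathbb R^m$ differing only in one upper bound, such that the following hold for Algorithm 1 with $u^0=0$.*

*(a) For a fixed recourse problem with one continuous and one binary variable, satisfying (A) and (B), the set of $n$ for which the algorithm stops with $\epsilon=0$ is undecidable.*

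*(b) For a fixed recourse problem with one continuous and two binary variables, satisfying (A) and feasible for all $y$ and $u$, the set of $n$ for which the algorithm stops is undecidable for every $\epsilon\in[0,1]$. When it does not stop, $LB$ converges to $0$, although $V=1$.*

*In both cases $Q$ is nondecreasing in $u$, and one extreme point of $\mathbb U$ is exact by itself. Every $y^k$ and every added scenario is uniquely determined.*

In the construction, each first-stage variable is a register. The subproblem computes the next value of one register, and the resulting scenario makes the master problem store that value.

### 3.2 Counter Machines as Register Programs

A *register program* has registers $\rho_1,\dots,\rho_m$ and rational affine functions $\lambda_1,\dots,\lambda_m$. In each *round* it executes $\rho_i\leftarrow(\lambda_i(\rho))_+$ for $i=1,\dots,m$ in order, always using current values.

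**Lemma 1.** *There is a register program with $m\ge3$, together with computable rational initial states indexed by $n$ and differing in one register, such that:*

*(i) all values stay in $[0,1]$, $\rho_m$ is always $0$, and $\rho_{m-1}$ is initially $0$ and always $0$ or $1$;*

*(ii) the set of $n$ for which $\rho_{m-1}$ ever equals $1$ is undecidable.*

*Proof.* There is a two-counter machine for which halting from the counter values $(n,0)$ is undecidable (Minsky 1967). A *situation* $\tau=(s,b_1,b_2)$ consists of a state $s$ and bits $b_j$, where $b_j=1$ means that counter $j$ is zero. It determines a next state $s(\tau)$ and increments $\delta_{\tau j}\in\{-1,0,1\}$, with $\delta_{\tau j}\ge0$ if $b_j=1$. The halting state differs from the start state and leads to itself.

Store a counter value $\kappa_j$ as $w_j=2^{-\kappa_j}$, and store the state by indicators $p_s$. With auxiliary registers initially zero, one round executes the following lines in order, each for all its indices:

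$$
\begin{aligned}
e_j&\leftarrow(2w_j-1)_+,\\
t_\tau&\leftarrow\Big(p_s+\sum_{j=1}^2\big[b_je_j+(1-b_j)(1-e_j)\big]-2\Big)_+\qquad\text{for }\tau=(s,b_1,b_2),\\
h_{\tau j}&\leftarrow(w_j+t_\tau-1)_+,\\
w_j&\leftarrow\Big(\sum_\tau2^{-\delta_{\tau j}}h_{\tau j}\Big)_+,\\
p_s&\leftarrow\Big(\sum_{\tau:\,s(\tau)=s}t_\tau\Big)_+.
\end{aligned}
$$

Here $e_j$ indicates $\kappa_j=0$, $t_\tau$ indicates the current situation, and $h_{\tau j}=t_\tau w_j$. A round therefore performs one machine step. Place the indicator of the halting state last, as $\rho_{m-1}$, and append $\rho_m=0$ with $\lambda_m=0$. □

Number the individual updates $k=1,2,\dots$, and write $k=qm+i$ with $q\ge0$ and $1\le i\le m$. Let $\xi_1,\dots,\xi_m$ be the initial register values, and let $\xi_{k+m}$ be the value written by update $k$. Just before update $k$, register $j$ holds $\xi_\nu$, where $\nu=\nu(k,j)$ is the index in $\{k,\dots,k+m-1\}$ congruent to $j$ modulo $m$. Define

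$$\omega_k=4^{-k}(1-\xi_k/2)\in[4^{-k}/2,\ 4^{-k}],\qquad \hat y^k_j=\omega_{\nu(k,j)}.$$

The sequence $\omega_k$ is strictly decreasing. The vector $\hat y^{k+1}$ arises from $\hat y^k$ by replacing the entry $\omega_k$ in position $i$ with $\omega_{k+m}$. Call $k$ a *halting index* if $i=m$ and $\xi_{k+m-1}=1$. Such an index exists exactly when $\rho_{m-1}$ ever equals $1$.

**Lemma 2.** *There are functions $L_1,\dots,L_m$, each a minimum of three rational linear forms, and a rational linear form $\ell_0$, all independent of $n$, such that:*

*(i) $L_i(y)\le y_i/4$ for all $y$, and $L_i(\hat y^k)=\omega_{k+m}$ whenever $k=qm+i$;*

*(ii) $\ell_0(\hat y^k)=2\cdot4^{-k}$ if $k$ is a halting index, and $\ell_0(\hat y^k)\le0$ otherwise.*

*Proof.* Let $k=qm+i$ and $y=\hat y^k$. Since $\rho_m=0$, we have $y_m=4^{-(q+1)m}$, so $4^{-(k+m)}=4^{-i}y_m$. For $\nu=\nu(k,j)$,

$$4^{-(k+m)}\xi_\nu=2\big(4^{-i}y_m-4^{-(k+m-\nu)}y_j\big),$$

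and $k+m-\nu$ depends only on $i$ and $j$. Hence there is a linear form $\ell_i$ such that $\ell_i(\hat y^k)=\frac12\,4^{-(k+m)}\lambda_i(\rho)$ for all such $k$, where $\rho$ is the register vector before update $k$. It follows that $\omega_{k+m}=4^{-i}y_m-(\ell_i(y))_+$. Also $\omega_{k+m}\le4^{-k}/8\le\omega_k/4=y_i/4$. So (i) holds with

$$L_i(y)=\min\{y_i/4,\ \ 4^{-i}y_m,\ \ 4^{-i}y_m-\ell_i(y)\}.$$

Let $\ell_0(y)=4(y_m-4^{m-1}y_{m-1})$. If $i=m$, then $y_m=4^{-k}$ and $y_{m-1}=\omega_{k+m-1}$, which gives $\ell_0(y)=2\cdot4^{-k}\xi_{k+m-1}$. If $i<m$, then $y_{m-1}=\omega_{(q+1)m-1}\ge2y_m$, which gives $\ell_0(y)\le0$. □

### 3.3 The Robust Optimization Instances

Let $\gamma=1/(4m)$ and

$$\mathbb Y_n=\prod_{j=1}^m[0,\omega_j],\qquad cy=-\gamma\sum_jy_j,\qquad H(y)=2\gamma\sum_jy_j+(\ell_0(y))_+.$$

The budget set $\mathbb U$ has coordinates $u_0,u_1,u_1',\dots,u_m,u_m'$. Put $r_0=1-u_0$ and $r_i=1-u_i-u_i'$ for $i\ge1$. Let $u^\circ$ be the vertex with $u_0=1$. For $t\in[0,1]$, let $u(i,t)$ be the point with $u_i=t$ and $u_i'=1-t$.

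Choose an integer $K>2$ such that $H(y)<K/2$ and $2-2L_i(y)<K/2$ on $[0,1]^m$ for all $i$. Define

$$
\begin{aligned}
A(y,u)&=\max\Big\{0,\ H(y)-Kr_0,\ \max_{i\ge1}\,[y_i-u_i-Kr_i]\Big\},\\
B(y,u)&=\max\Big\{0,\ H(y)-Kr_0,\ \max_{i\ge1}\,[y_i+u_i-2L_i(y)-Kr_i]\Big\}.
\end{aligned}
$$

Both are maxima of finitely many affine functions with nonnegative coefficients on $u$. Both take values in $[0,K/2)$ on $[0,1]^m\times\mathbb U$. The recourse problem for part (a) is

$$Q(y,u)=\min\{x:\ x\ge A(y,u)-Kz,\ \ x\ge B(y,u)-K(1-z),\ \ x\ge0,\ \ z\in\{0,1\}\}.\tag{7}$$

This is a linear MIP satisfying (A) and (B). Its value is $\min\{A,B\}$, which is nondecreasing in $u$.

A term of $A$ or $B$ with index $i\in\{0,\dots,m\}$ can be positive only if $r_i<1/2$. Since $\sum_{i=0}^m(1-r_i)\le1$, this holds for at most one index. Therefore

$$Q(y,u)=\max\Big\{0,\ H(y)-Kr_0,\ \max_{i\ge1}\big[\min\{y_i-u_i,\ y_i+u_i-2L_i(y)\}-Kr_i\big]\Big\}.\tag{8}$$

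The inner minimum equals $y_i-L_i(y)-|u_i-L_i(y)|$. From (8) and $L_i(y)\le y_i/4$ we obtain

$$Q(y,0)=0,\qquad Q(0,u)=0,\qquad Q(y,u^\circ)=H(y),\tag{9}$$

$$\tfrac12(y_i-t)_+\ \le\ Q(y,u(i,t))\ \le\ (y_i-t)_+.\tag{10}$$

In particular, $F(y,u^\circ)\ge\gamma\sum_jy_j$ and $\bar F(0)=0$. Hence $V=0$, the unique optimal solution is $y=0$, and $\{u^\circ\}$ is exact.

### 3.4 The Iterates

*Proof of Theorem 2.* (a) We prove the following by induction on $k=qm+i$, up to and including the first halting index if there is one. Iteration $k$ has $y^k=\hat y^k$ and $\eta^k=0$. It adds $u(i,\omega_{k+m})$ if $k$ is not a halting index, and $u^\circ$ if it is.

*The master problem.* By induction, (9) and (10), every scenario in $S$ has recourse cost zero at $\hat y^k$. For each $j$, either $\hat y_j^k$ is the upper bound on $y_j$ in $\mathbb Y_n$, or $u(j,\hat y^k_j)\in S$. By (10), every feasible $(y,\eta)$ thus satisfies $\eta\ge\frac12\max_j(y_j-\hat y^k_j)_+$. Since $m\gamma=1/4$,

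$$cy+\eta-c\hat y^k\ \ge\ \gamma\sum_j(\hat y_j^k-y_j)_++\tfrac14\max_j\,(y_j-\hat y^k_j)_+.$$

So $(\hat y^k,0)$ is the unique optimal solution.

*The subproblem.* We maximize each term of (8) over $\mathbb U$ at $y=\hat y^k$.

- By Lemma 2, term $i$ has maximum $\omega_k-\omega_{k+m}$, attained only at $u(i,\omega_{k+m})$. This number lies strictly between $4^{-k-1}$ and $4^{-k}$.
- Every term $j\notin\{0,i\}$ is at most $\hat y^k_j\le4^{-k-1}$.
- Term $0$ has maximum $H(\hat y^k)$, attained only at $u^\circ$. If $k$ is a halting index, this is at least $2\cdot4^{-k}$. Otherwise it is at most $\frac1{2m}\cdot\frac43\cdot4^{-k}\le4^{-k-1}$.

The worst scenario is therefore unique and as claimed.

*The stopping test.* In all these iterations $LB=c\hat y^k<0$. Also $UB>0$, because $\bar F(\hat y^l)\ge\gamma\sum_j\hat y^l_j>0$ for every $l$. So the algorithm continues, which completes the induction.

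If there is no halting index, the algorithm never stops. Otherwise $u^\circ$ is added. The next master problem then has the unique solution $y=0$, and the algorithm stops with $LB=UB=0$. Lemma 1 gives undecidability.

(b) Add to (7) a binary variable $z'$ with cost $1$, and the constraints $x\le Kz'$ and $z'\ge u_0$. The new recourse problem is always feasible. Its value is

$$\tilde Q(y,u)=\begin{cases}Q(y,u)+1&\text{if }Q(y,u)>0\text{ or }u_0>0,\\0&\text{otherwise,}\end{cases}$$

which is nondecreasing in $u$. We have $cy+\tilde Q(y,u^\circ)\ge1+\gamma\sum_jy_j$ and $\tilde Q(0,u)\le1$. Hence $V=1$, and $\{u^\circ\}$ is exact.

The induction of part (a) carries over. The master solution is unchanged because $\tilde Q\ge Q$, and $\tilde Q(\hat y^k,u)=0$ for the stored scenarios, all of which have $u_0=0$. The worst scenario is unchanged because $\tilde Q\le Q+1$, with equality at the maximizer of $Q(\hat y^k,\cdot)$.

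Now $LB<0$ and $UB>1$ in these iterations, so the gap exceeds every $\epsilon\le1$. If there is no halting index, the algorithm runs forever and $LB=c\hat y^k\to0$. Otherwise it stops at $y=0$, one iteration after adding $u^\circ$. □

**Corollary 1.** *In both cases of Theorem 2, no computable function of the input bounds the number of iterations on the instances where Algorithm 1 stops.*

*Proof.* Running the algorithm for that many iterations would decide whether it stops. □

**Remark 1.** (i) The number of binary variables in part (a) is the least possible, since C&CG is finite for LP recourse.

(ii) The recourse cost (7) is monotone but not quasiconvex. The theorem therefore does not contradict the result of Zhao and Zeng under actual quasiconvexity.

(iii) The constraint $x\le Kz'$ in part (b) is an ordinary fixed-charge constraint. It is of the same kind as the activation constraint for part-time staff in their rostering model.

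## 4 Convergence Rates of Scenario Generation

We now determine the best rate that any choice of scenarios can achieve. Constants in this section may depend on the instance, but not on $\epsilon$.

### 4.1 The Scenario Exponent

**Theorem 3.** *Assume (A) and (B). There are a rational number $\alpha\ge0$, computable from the instance, and constants $C,C'>0$ such that for all sufficiently small $\epsilon>0$,*

$$C\,\epsilon^{-\alpha}\ \le\ N(\epsilon)\ \le\ C'\,\epsilon^{-\alpha}\log^m(1/\epsilon).$$

*Every nonnegative rational number is the exponent $\alpha$ of some instance.*

We use two standard results.

- If a system $Wy\ge h$ is feasible, the distance from a point to its solution set is at most its largest constraint violation times a constant depending only on $W$ (Hoffman 1952).
- A positive semialgebraic function on $(0,1)$ is asymptotic at $0$ to a positive multiple of $\epsilon^\alpha$, for some rational $\alpha$ (Basu et al. 2006, Chapter 3).

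*Proof.* We compare $N$ with a semialgebraic function. Let $\Delta=\{w\in\mathbb R^m_+:\sum_iw_i\le1\}$. Call an affine map $\varphi:\mathbb R^m\to\mathbb R^m$, possibly singular, *admissible* if $\varphi(\Delta)\subseteq\mathbb Y^a$ for some $a$. For $0<\epsilon<1$, define

$$\theta(\epsilon)=\inf_{\varphi\text{ admissible}}\ \sup\Big\{\frac{\operatorname{vol}T}{\operatorname{vol}\Delta}:\ T\subseteq\Delta\text{ a simplex},\ \ \varphi(T)\subseteq P_\sigma(u,\epsilon)\text{ for some }\sigma,u\Big\}.$$

Simplices may be degenerate. Maps and simplices are specified by their vertices, and the volume ratio is the absolute value of a determinant. So $\theta$ is semialgebraic, with a computable defining formula over $\mathbb Q$.

*Step 1: the lower bound.* Take an $\epsilon$-sufficient set of size $N(\epsilon)$ and an admissible $\varphi$. By (5), $\Delta$ is covered by $|\Sigma|N(\epsilon)$ polytopes of the form $\Delta\cap\varphi^{-1}(P_\sigma(u,\epsilon))$. One of them has at least a fraction $1/(|\Sigma|N(\epsilon))$ of the volume of $\Delta$.

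A convex body lies in a translate of $-mT$, where $T$ is an inscribed simplex of largest volume. Hence

$$\theta(\epsilon)\ \ge\ \frac{1}{m^m|\Sigma|\,N(\epsilon)}\ >\ 0.\tag{11}$$

*Step 2: a decomposition of $\mathbb Y$.* For each nonempty $P_\sigma$, describe its projection onto $(y,\epsilon)$ by inequalities $s_i(y,\epsilon)\ge0$, $i\in I_\sigma$, with $s_i$ affine. Fix $\epsilon<1/2$. The values of all $s_i(\cdot,\epsilon)$ on $\mathbb Y$ are covered by $O(\log(1/\epsilon))$ intervals

$$(-\infty,-\epsilon],\qquad[-\epsilon,\epsilon],\qquad[2^l\epsilon,2^{l+1}\epsilon]\quad(l=0,1,\dots).$$

A *cell* is a nonempty subset of some $\mathbb Y^a$ obtained by confining each $s_i$ to one of these intervals.

The endpoints define $O(\log(1/\epsilon))$ hyperplanes, whose arrangement has $O(\log^m(1/\epsilon))$ faces. Each face meets $O(1)$ cells, so there are $O(\log^m(1/\epsilon))$ cells. Each cell is a polytope with $O(1)$ vertices. By Carathéodory's theorem, it is a union of $O(1)$ sets $\varphi(\Delta)$ with $\varphi$ admissible.

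*Step 3: moving a slice within a cell.* Fix one such $\varphi$. Choose $\sigma$, $u$ and a simplex $T\subseteq\Delta$ with $\varphi(T)\subseteq P_\sigma(u,\epsilon)$ and $\operatorname{vol}T\ge\frac12\theta(\epsilon)\operatorname{vol}\Delta$. Let $\bar w$ be the centroid of $T$. We claim that there is a constant $C_1$ such that every $w\in\Delta$ has a scenario $u_w\in\mathbb U$ with

$$F(y,u_w)\ge V-C_1\epsilon\qquad\text{for all }y\in\varphi\big(w+\tfrac12(T-\bar w)\big).\tag{12}$$

Put $y''=2\varphi(w)-\varphi(\bar w)$. For $i\in I_\sigma$ we have $s_i(\varphi(\bar w),\epsilon)\ge0$, so the interval assigned to $s_i$ is not $(-\infty,-\epsilon]$. Both $\varphi(w)$ and $\varphi(\bar w)$ lie in the cell, and therefore

$$s_i(y'',\epsilon)=2s_i(\varphi(w),\epsilon)-s_i(\varphi(\bar w),\epsilon)\ge-3\epsilon.$$

By Hoffman's bound, there is $(\tilde y,\tilde u,\epsilon)\in P_\sigma$ with $\|\tilde y-y''\|=O(\epsilon)$. Set $u_w=(u+\tilde u)/2$.

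For $w'\in T$, convexity of $P_\sigma$ gives $(\varphi(w')+\tilde y)/2\in P_\sigma(u_w,\epsilon)$. This point is within $O(\epsilon)$ of

$$\tfrac12\big(\varphi(w')+y''\big)=\varphi\big(w+\tfrac12(w'-\bar w)\big).$$

Lipschitz continuity of $F$ proves (12).

*Step 4: the upper bound.* The symmetric body $Z=(T-\bar w)\cap(\bar w-T)$ contains $(T-\bar w)/m$. Choose a maximal set $W\subseteq\Delta$ such that the bodies $w+Z/4$, $w\in W$, are pairwise disjoint. They lie in $[-1,2]^m$, so $|W|=O(1/\theta(\epsilon))$.

By maximality, the sets $w+Z/2\subseteq w+\frac12(T-\bar w)$ cover $\Delta$. Collecting the scenarios $u_w$, $w\in W$, for all maps $\varphi$ of Step 2 gives

$$N(C_1\epsilon)=O\big(\log^m(1/\epsilon)/\theta(\epsilon)\big).\tag{13}$$

*Step 5: the exponent.* Since $0<\theta\le1$ and $\theta$ is semialgebraic, $\theta(\epsilon)=\Theta(\epsilon^\alpha)$ for a rational $\alpha\ge0$. Now (11) and (13) give the two bounds. For integers $p\ge0$ and $k\ge1$, the statement $\theta(\epsilon)^k=\Theta(\epsilon^p)$ is a first-order sentence over the reals. Testing all such pairs in turn computes $\alpha$.

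*Step 6: all rationals occur.* A deterministic instance has $\alpha=0$. Given integers $p,k\ge1$, let $\mathbb Y$ consist of the numbers $1=t_0\ge t_1\ge\dots\ge t_k=0$ together with vectors $s^i\in[0,t_{i-1}]^p$, $i=1,\dots,k$. Let $\mathbb U=[0,1]^p$, $c=0$ and

$$Q(y,u)=-\min_{1\le i\le k}\big(\|s^i-u\|-t_i\big)_+.$$

Then $V=0$, and $F(y,u)\ge-\epsilon$ exactly when $\|s^i-u\|\le t_i+\epsilon$ for some $i$.

For the lower bound, set $t_i=\epsilon^{i/k}$ for $i<k$ and draw each $s^i$ uniformly. A fixed scenario covers this point with probability at most $k(4\epsilon^{1/k})^p$. Hence $N(\epsilon)=\Omega(\epsilon^{-p/k})$.

For the upper bound, take any $y\in\mathbb Y$. The $k$ ratios $(t_i+\epsilon)/(t_{i-1}+\epsilon)$ have product at least $\epsilon/2$. So one of them, say the $i$th, is at least $(\epsilon/2)^{1/k}$. Let $\tau$ be the power of two with $\tau/2<\min\{1,t_{i-1}+\epsilon\}\le\tau$. A grid in $[0,\tau]^p$ of mesh at most $(\epsilon/2)^{1/k}\tau/2$ contains a point within $t_i+\epsilon$ of $s^i$.

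There are $O(\log(1/\epsilon))$ possible values of $\tau$, and each grid has $O(\epsilon^{-p/k})$ points. Thus $\alpha=p/k$. □

Theorems 1 and 3 together give a trichotomy.

**Corollary 2.** *Under (A) and (B), exactly one of the following holds, and it is decidable which.*

*(I) A finite scenario set is exact.*

*(II) $N(\epsilon)$ is $\Omega(\log(1/\epsilon))$ and $O(\log^m(1/\epsilon))$.*

*(III) $N(\epsilon)$ equals $\epsilon^{-\alpha}$ up to logarithmic factors, for a rational $\alpha>0$.* □

### 4.2 The Rate of the Worst-Scenario Rule

For comparison, we bound the iterations of Algorithm 1. The proof is the packing argument of Lipschitz global optimization (Piyavskii 1972, Hansen et al. 1991).

**Proposition 1.** *Assume (A) and (B), and let $\beta$ be the dimension of the set $\mathbb Y^*$ of optimal solutions. With tolerance $0<\epsilon<1/2$, Algorithm 1 stops after $O(\log(1/\epsilon))$ iterations if $\beta=0$, and after $O(\epsilon^{-\beta})$ iterations otherwise. In particular, $\alpha\le\beta$.*

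*Proof.* The function $\bar F$ is continuous and piecewise affine on $\mathbb Y$. So $\mathbb Y^*$ is a finite union of polytopes, and $\bar F(y)-V\ge\kappa\operatorname{dist}(y,\mathbb Y^*)$ for some $\kappa>0$. If $k<l$ and the algorithm does not stop in iteration $l$, then

$$\bar F(y^k)-\Lambda\|y^l-y^k\|\le F(y^l,u^k)\le cy^l+\eta^l\le\min\{V,\ \bar F(y^k)-\epsilon\}.$$

Hence $\Lambda\|y^l-y^k\|\ge\max\{\epsilon,\kappa\operatorname{dist}(y^k,\mathbb Y^*)\}$.

Group these iterates by the integer $j$ with $\max\{\epsilon,\operatorname{dist}(y^k,\mathbb Y^*)\}\in[2^j\epsilon,2^{j+1}\epsilon)$. The iterates in group $j$ are $\Omega(2^j\epsilon)$ apart and lie within $2^{j+1}\epsilon$ of $\mathbb Y^*$. There are therefore $O(1+(2^j\epsilon)^{-\beta})$ of them. Summing over the $O(\log(1/\epsilon))$ groups gives the bound. The final scenario set is $\epsilon$-sufficient, so $\alpha\le\beta$. □

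If the optimal solution is unique and (C) fails, the iteration count of Algorithm 1 is thus within a constant factor of $N(\epsilon)$. In general it can be far larger.

**Example 2.** Let $y=(t,s)\in[0,1]\times[0,1]^p$, $u=(w,h)\in[0,1]^p\times\{0,1\}$, $c=0$ and

$$Q=\max\{-t-h,\ \ t-\|s-w\|-h,\ \ h-1\}.$$

If $h=1$, then $Q=0$. Also $\bar F(y)=t$. Hence $V=0$ and $N(0)=1$.

Start Algorithm 1 with a scenario that has $h=0$. Suppose all $k$ stored scenarios have $h=0$, and let $r\ge\frac12k^{-1/p}$ be the covering radius of their $w$-parts in $[0,1]^p$. The master value is $-r/2$, and every master solution has $t=r/2>0$. Its unique worst scenario is $(s,0)$, which again has $h=0$. Under every tie-breaking rule, the algorithm therefore needs at least $(4\epsilon)^{-p}$ iterations to reach accuracy $\epsilon$.

### 4.3 The Centered Column-and-Constraint Generation Algorithm

We keep the master problem and change only the scenarios that are added. Assumption (B) is not needed to define the method.

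A *selection* $\tau$ consists of a polytope $\mathbb U^b$ and, for each $z\in\Phi$, either a vertex or a normalized extreme ray $\pi_z$ of $\Pi$. There are finitely many selections. For $p=(y,\eta)$, define the affine functions

$$v^\tau_z(p,u)=\begin{cases}gz+\pi_z^t(f-Ru-Dy-Gz)-\eta&\text{if }\pi_z\text{ is a vertex},\\ \pi_z^t(f-Ru-Dy-Gz)&\text{if }\pi_z\text{ is a ray}.\end{cases}$$

LP duality and Farkas' lemma give

$$\eta<Q(y,u)\iff\text{some selection }\tau\text{ has }u\in\mathbb U^b\text{ and }v_z^\tau(p,u)>0\text{ for all }z\in\Phi.\tag{14}$$

**Algorithm 2: Centered Column-and-Constraint Generation**

1. Initialize as in Algorithm 1, with a rational $u^0$.
2. Perform Steps 2 and 3 of Algorithm 1, and put $p^k=(y^k,\eta^k)$.
3. For each selection $\tau$ whose polytope $W_\tau=\{u\in\mathbb U^b:v_z^\tau(p^k,u)\ge0\ \ \forall z\}$ is nonempty:
   - for each $z\in\Phi$, find a vertex $u^z$ of $W_\tau$ that maximizes $v_z^\tau(p^k,\cdot)$;
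   - add the *centered scenario* $\frac1{|\Phi|}\sum_zu^z$ to $S$.
4. Increase $k$ by one and go to Step 2.

A worst scenario maximizes the smallest violation. A centered scenario instead obtains a fixed fraction of every attainable violation at once. This makes it comparable with an arbitrary scenario $u^*$, as the next lemma shows.

**Lemma 3.** *Assume (A). Let $\tau$ be a selection, and let $u^*\in\mathbb U^b$ satisfy $v^\tau_z(p^k,u^*)\ge0$ for all $z$. Then no iterate $p^l$ with $l>k$ satisfies*

$$v^\tau_z(p^l,u^*)>\Big(1-\frac1{|\Phi|}\Big)v^\tau_z(p^k,u^*)\qquad\text{for all }z\in\Phi.\tag{15}$$

*Proof.* Let $\bar u$ be the scenario added for $\tau$ in iteration $k$. Since $u^*\in W_\tau$ and each $v_z^\tau(p^k,\cdot)$ is nonnegative on $W_\tau$, we have $v_z^\tau(p^k,\bar u)\ge v_z^\tau(p^k,u^*)/|\Phi|$. The function $v^\tau_z$ is jointly affine, so

$$v_z^\tau(p^l,\bar u)=v_z^\tau(p^k,\bar u)+v_z^\tau(p^l,u^*)-v_z^\tau(p^k,u^*).$$

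Under (15), this is positive for all $z$. By (14), $\eta^l<Q(y^l,\bar u)$, which contradicts feasibility of $p^l$ in the master problem. □

**Theorem 4.** *Assume (A), and run Algorithm 2 with zero tolerance.*

*(a) Either it stops with an optimal solution, or $LB\to V$ and every accumulation point of $(y^k)$ is optimal.*

*(b) If (B) also holds, then for every $0<\epsilon<1/2$ it has $LB\ge V-2\epsilon$ after*

$$O\big(N(\epsilon)\log^{m+1}(1/\epsilon)\big)$$

*iterations. The same bound holds for the number of scenarios. Moreover, with any positive tolerance the algorithm stops.*

*Proof.* The points $p^k$ lie in a bounded set, because $Q$ is bounded below and $cy^k+\eta^k\le V$.

(a) If the algorithm stops, then $LB=UB=V$. Otherwise, let $\bar p=(\bar y,\bar\eta)$ be an accumulation point of $(p^k)$.

Suppose $\bar\eta<Q(\bar y,u^*)$ for some $u^*\in\mathbb U$. By (14), some selection has $v^\tau_z(\bar p,u^*)>0$ for all $z$. Two iterates sufficiently close to $\bar p$ then satisfy the hypothesis of Lemma 3 and (15), a contradiction.

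Hence $V\le\bar F(\bar y)\le c\bar y+\bar\eta\le V$. So $\bar y$ is optimal, and the nondecreasing lower bounds converge to $V$.

(b) Let $S^*$ be $\epsilon$-sufficient, with $|S^*|=N(\epsilon)$. Consider an iteration $k$ with $LB<V-2\epsilon$. Some $u^*\in S^*$ satisfies $F(y^k,u^*)\ge V-\epsilon$, and so $Q(y^k,u^*)>\eta^k+\epsilon$. By (4), there is a selection $\tau$ with $u^*\in\mathbb U^b$ and

$$\epsilon<v^\tau_z(p^k,u^*)\le C_2\qquad\text{for all }z,$$

where $C_2$ is a constant. Assign iteration $k$ to the pair $(u^*,\tau)$.

For a fixed pair, consider the hyperplanes $v_z^\tau(\cdot,u^*)=\epsilon(1+1/|\Phi|)^j$ in $\mathbb R^{m+1}$. Here $z\in\Phi$, and $j$ takes the $O(\log(1/\epsilon))$ values needed to span $[\epsilon,C_2]$. Their arrangement has $O(\log^{m+1}(1/\epsilon))$ faces.

If two iterates $p^k,p^l$ assigned to this pair lie in the same face, with $k<l$, then for all $z$,

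$$v_z^\tau(p^l,u^*)\ge\frac{v_z^\tau(p^k,u^*)}{1+1/|\Phi|}>\Big(1-\frac1{|\Phi|}\Big)v_z^\tau(p^k,u^*).$$

This contradicts Lemma 3. There are $O(N(\epsilon))$ pairs, and each iteration adds $O(1)$ scenarios, which proves the bound.

Finally, $\bar F$ is continuous under (B). Part (a) then gives $UB\to V$, so any positive tolerance is reached. □

By Theorem 3, $N(\epsilon)$ and $N(2\epsilon)$ agree up to logarithmic factors. The lower bounds of Algorithm 2 therefore attain the exponent $\alpha$ of each instance, without knowledge of $\alpha$ or $V$. On Example 2, they need a polylogarithmic number of scenarios instead of $\Omega(\epsilon^{-p})$. On the instances of Theorem 2(b), they reach or converge to the correct value.

**Remark 2.** (i) Suppose iteration $k$ also adds the $k$th point of a fixed enumeration of the rational points of $\mathbb U$. The proof of Theorem 4 is unaffected. Under (A) and (B), Theorem 1 then gives $LB=V$ after finitely many iterations whenever any scenario rule can achieve this.

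(ii) For finite set systems, near-minimum covers can be found by reweighting (Brönnimann and Goodrich 1995). The rule in Algorithm 2 uses neither weights nor a discretization, and depends only on the current master solution. However, the number of selections can be very large, and it enters the constants. We claim optimality in $\epsilon$, up to logarithmic factors, and not practical efficiency.

## 5 Conclusion

With continuous first-stage decisions and polyhedral uncertainty, one binary recourse variable turns C&CG with zero tolerance from a finite algorithm into one whose termination is undecidable. The cause is the rule of adding a worst scenario. For bounded rational instances with extended relatively complete recourse, the underlying approximation problem is well behaved. Finite exactness is decidable, the required number of scenarios has a computable rational exponent, and centered scenarios attain that exponent.

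Three questions remain open. Theorem 3 does not determine the power of the logarithm, and it does not cover discontinuous recourse costs. Theorem 2 uses a fixed but large first-stage dimension, and we do not know the smallest dimension in which termination is undecidable. Finally, it would be useful to know whether the guarantee of Theorem 4 survives when only the dual solutions produced by the inner C&CG procedure are used.
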